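# Optimal Detection of Quantile-Varying Effects on Recurrent Event Risk

Claude

*Autonomous unpublished manuscript*

*Abstract:* Quantile regression of latent recurrent event risk asks whether a covariate acts differently on frail and on robust patients. We determine how large such a difference must be before it can be detected. When subjects have at least a constant multiple of $\log n$ events, and at most $n^{o(1)}$, the minimax separation rate for testing the constancy of any set of coefficients, under any bounded design, is $n^{-\kappa+o(1)}$. The exponent $\kappa$ is given by a semidefinite program built from the covariate support and does not depend on the smoothness of the coefficients. A single variance regression attains it. For testing the proportional frailty model, the possible exponents are exactly $1/4$ and the rational numbers in $[0,1/8]$, and every positive exponent gives the rate up to constants. The exponent is zero precisely when the covariates lie on an ellipsoidal cylinder, as they do whenever one of them is binary. The order $\log n$ cannot be lowered in the general theorem. For bounded event counts, we obtain the exact rates $n^{-1/4}$ and $n^{-1/8}$ for linear and quadratic covariate terms.

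## 1 Introduction

The proportional frailty model for recurrent events assumes that a covariate multiplies the event rate of every subject by the same factor (e.g. Wang et al., 2001). Ma et al. (2018, 2021) relaxed this assumption by fitting a linear quantile regression to the logarithm of the latent subject-specific rate. The frailty model then corresponds to slopes that are constant in the quantile level. Testing this constancy is one of the two benefits that they claim for the model, and it is the source of their main clinical finding.

When the response of a quantile regression is observed, constancy can be tested on the root-$n$ scale (Koenker and Bassett, 1982; Koenker and Xiao, 2002). Ma et al. proceed in the same way, assuming that the derivative of their estimating function is continuously invertible. A latent rate, however, is seen only through a Poisson mixture, and mixing distributions are estimable only at logarithmic rates (e.g. Miao et al., 2021). Logarithmic rates also arise in goodness-of-fit testing under very smooth noise (Butucea, 2007). Other work treats estimation with a mismeasured response (Hausman et al., 2021) or with increasingly precise individual measurements (Jochmans and Weidner, 2018; Fathallah, 2026). To our knowledge, the detection limit for non-constant effects on a latent response has not been determined.

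In this work, we show that this limit is governed by the geometry of the covariate support. A dose with three levels gives the rate $n^{-1/4}$, while a two-arm comparison gives no polynomial rate at all. A polynomial dose response of degree $r$ gives $n^{-1/(4r)}$. These are instances of one formula, which holds for every design and every set of tested coefficients once the event counts are of order $\log n$.

The formula says that only the conditional variance of log risk matters. This may be unexpected, because the quantile slopes are identified from the full distribution of the counts. The reason is that a smooth, non-crossing coefficient curve can oscillate so as to imitate a spherically generated vector of random coefficients. For such a vector, the conditional variance determines the entire conditional distribution.

The closest earlier work is that of Hermann and Holzmann (2021) on random coefficient regression with an observed response. They show that three support points per covariate, in a product design, identify the coefficient covariance, and they use semidefinite programming to bound it when a covariate is binary. Variance regression goes back at least to Breusch and Pagan (1979) and White (1980). Kotekal and Kundu (2023) study optimal tests when distance is measured on the variance function itself. The scale $n^{-1/4}$ is familiar from parametric tests for overdispersion (Cox, 1983; Chesher, 1984). Describing rates by a modulus of continuity is due to Donoho and Liu (1991), and fractional error bounds for semidefinite systems to Sturm (2000). Our contributions are to prove that such an error bound is the statistical limit of the latent quantile model, to classify its exponents, and to find the number of events needed to attain it.

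Section 2 formulates the problem. Section 3 presents the test and the main theorems, Section 4 gives examples, and Section 5 discusses the scope of the results. Proofs are in the Appendices.

## 2 The Model and the Testing Problem

Let $X=(1,\tilde X^\top)^\top\in\mathbb R^p$, $p\ge2$, contain the baseline covariates, and let $\gamma>0$ be the latent risk. Given $(\gamma,X)$, events follow a Poisson process $N^*$ on $[0,\nu^*]$ with intensity $\gamma\lambda_0(t)$. The baseline is unknown, and $\mu_0(t)=\int_0^t\lambda_0$ satisfies $\mu_0(\nu^*)=1$. We observe $n$ independent copies of $\{N(\cdot),C,X\}$, where $C$ is a censoring time and $N(t)=N^*(t\wedge C)$.

The conditional quantiles of risk satisfy
$$
Q_\gamma(\tau\mid X)=\Lambda\exp\{X^\top\beta(\tau)\},\qquad 0<\tau<1. \tag{2.1}
$$
Equivalently, $\gamma=\Lambda\exp\{X^\top\beta(U)\}$, with $U$ uniform on $(0,1)$ and independent of $X$. The factor $\Lambda=\Lambda_n\ge1$ is the order of the number of events per subject. Taking $\Lambda=1$ gives the model of Ma et al. (2018).

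Let $\mathcal S=\{2,\ldots,p\}$ index the slopes. For a nonempty $J\subset\mathcal S$, consider
$$
H_{0,J}:\quad \beta_J(\cdot)\ \text{is constant on }(0,1),
$$
with the other coefficients unrestricted. Thus $H_{0,\mathcal S}$ is the proportional frailty model with an unspecified frailty distribution. On a fixed interval $\mathcal I=[\tau_L,\tau_U]$, with $0<\tau_L<\tau_U<1$, we measure the departure from $H_{0,J}$ by
$$
d_J(\beta)=\min_b\Big\{\int_{\mathcal I}\|\beta_J(\tau)-b\|^2d\tau\Big\}^{1/2}.
$$

Fix $\alpha\in(0,1)$. The minimax separation rate $\rho_n(J)$ is the infimum of all $\rho>0$ for which some test $\varphi$ satisfies
$$
\sup_{H_{0,J}}E\varphi+\sup_{d_J(\beta)\ge\rho}E(1-\varphi)\le\alpha. \tag{2.2}
$$
The suprema range over the pairs $(\beta,\lambda_0)$ allowed by the conditions in Section 3.3, and an empty supremum is zero.

## 3 Testing and Inference

### 3.1 The design exponent

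Let $\mathcal X$ be the support of $X$. For a symmetric matrix $G$, put $q_G(x)=x^\top Gx$. Let $\mathcal Q$ be the finite-dimensional space of these functions on $\mathcal X$, with norm $\|q\|_X=\{Eq(X)^2\}^{1/2}$. Model (2.1) implies
$$
\operatorname{Var}(\log\gamma\mid X=x)=q_{G(\beta)}(x),\qquad G(\beta)=\operatorname{Cov}\{\beta(U)\}.
$$
Moreover, $d_J(\beta)^2\le\operatorname{tr}G(\beta)_{JJ}$, and $G(\beta)_{JJ}=0$ under $H_{0,J}$.

The amount of slope variation that can be hidden by an error $\eta$ in the variance function is
$$
\omega_J(\eta)^2=\max\big\{\operatorname{tr}G_{JJ}:\ G,G^0\succeq0,\ \operatorname{tr}G\le1,\ \operatorname{tr}G^0\le1,\ G^0_{JJ}=0,\ \|q_G-q_{G^0}\|_X\le\eta\big\}. \tag{3.1}
$$
This semidefinite program involves only the covariates. Lemma 1 in Appendix A shows that there is a rational number $\kappa_J\in[0,1/4]$, depending only on $\mathcal X$ and $J$, such that
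$$
\omega_J(\eta)\asymp\eta^{2\kappa_J}\qquad\text{as }\eta\downarrow0.
$$
Here $\asymp$ means equality up to positive constant factors. We call $\kappa_J$ the *design exponent*. In particular, $\omega_J(n^{-1/2})\asymp n^{-\kappa_J}$.

### 3.2 Testing algorithm

Fix $t_0\le\nu^*$, and set $\Delta_i=I(C_i\ge t_0)$ and $m_i=N_i(t_0)$. Let $\psi$ be the digamma function, and let $\|q\|_n^2=n^{-1}\sum_i\Delta_iq(X_i)^2$. Both regressions below use the subjects with $\Delta_i=1$.

*Step 1.* Regress $\psi(m_i+1)$ on $X_i$ by least squares, and let $\hat e_i$ be the residuals.

*Step 2.* Regress $\hat e_i^{\,2}-\psi'(m_i+1)$ on the entries of $X_iX_i^\top$, and let $\hat q\in\mathcal Q$ be the fitted function.

*Step 3.* Reject $H_{0,J}$ if
$$
\mathcal T_n=n^{1/2}\min\big\{\|\hat q-q_{G^0}\|_n:\ G^0\succeq0,\ G^0_{JJ}=0,\ \operatorname{tr}G^0\le M^2\big\}
$$
exceeds a sufficiently large constant, where $M$ is the bound in condition C3 below.

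For $J=\mathcal S$, the functions $q_{G^0}$ are constants, and this is a version of White's test applied to transformed counts. The statistic has no bandwidth and does not require $\Lambda$, $\lambda_0$ or $\kappa_J$.

### 3.3 Large sample properties

We use the following regularity conditions. The constants $M>0$ and $\pi_0\in(0,1)$ and the integer $s\ge1$ are arbitrary but fixed.

C1. The law of $(X,C)$ does not depend on $n$, $\mathcal X$ is compact, and $E(XX^\top)$ is nonsingular.

C2. (a) $C$ is independent of $(\gamma,N^*)$ given $X$; (b) $\pi(X)=\Pr(C\ge t_0\mid X)\ge\pi_0$ and $\mu_0(t_0)\ge\pi_0$.

C3. (a) $\|\beta(\tau)\|\le M$ on $(0,1)$; (b) $x^\top\beta(\cdot)$ is continuous and strictly increasing for every $x\in\mathcal X$; (c) on $\mathcal I$, $\beta$ has $s$ continuous derivatives, each bounded in norm by $M$.

C4. $1\le\Lambda_n=n^{o(1)}$.

Condition C2 allows covariate-dependent censoring. Condition C3(c) is not needed for any upper bound. We include it to show that smoothness does not improve the exponent. Condition C4 covers bounded and slowly growing event counts.

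**Theorem 1.** *Under conditions C1–C4, there is a constant $K_0$ such that, whenever $\Lambda_n\ge K_0\log n$,*
$$
\rho_n(J)=n^{-\kappa_J+o(1)}\quad\text{for every }J,\qquad\text{and}\qquad \rho_n(\mathcal S)\asymp n^{-\kappa_{\mathcal S}}\quad\text{if }\kappa_{\mathcal S}>0.
$$
*In this range, the test of Section 3.2 satisfies (2.2) with $\rho=O(n^{-\kappa_J})$ for every $J$. Both lower bounds also hold without the assumption $\Lambda_n\ge K_0\log n$.*

To describe the exponent for the frailty model, we say that the design *lies on a convex quadric* if $\tilde x^\top\Sigma\tilde x$ agrees on $\mathcal X$ with an affine function of $\tilde x$, for some nonzero $\Sigma\succeq0$. It *lies on an ellipsoidal cylinder* if $(\tilde x-x_*)^\top\Sigma(\tilde x-x_*)=1$ on $\mathcal X$, for some $x_*$ and $\Sigma\succeq0$. The latter class includes pairs of parallel hyperplanes, and hence every design with a binary covariate.

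**Theorem 2.** *Under condition C1, the following hold.*

*(a) $\kappa_{\mathcal S}=0$ if and only if the design lies on an ellipsoidal cylinder.*

*(b) $\kappa_{\mathcal S}=1/4$ if the design lies on no convex quadric. Otherwise $\kappa_{\mathcal S}\le1/8$.*

*(c) Let $\tilde X=(u^k,u^{k+1},\ldots,u^r)^\top$, where $1\le k\le r/2$ and $u$ has at least $2r+1$ support points. Then $\kappa_{\mathcal S}=k/(4r)$.*

*Consequently, the set of possible values of $\kappa_{\mathcal S}$ is $\{1/4\}\cup(\mathbb Q\cap[0,1/8])$.*

For the most common covariate terms, a different test removes the need for growing counts. The next theorem includes the case $\Lambda_n=1$.

**Theorem 3.** *Under conditions C1–C4, the following hold, with inequalities valid for some $c>0$ and all large $n$.*

*(a) $\rho_n(\mathcal S)\asymp n^{-1/4}$ if the design lies on no convex quadric. Otherwise $\rho_n(\mathcal S)\ge cn^{-1/8}$.*

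*(b) Suppose that, with positive probability, the conditional law of $X_j$ given the other covariates has at least three support points. Then $\rho_n(\{j\})\asymp n^{-1/4}$.*

*(c) Suppose that $X_J=(u,u^2)^\top$ and that, with positive probability, the conditional law of $u$ given the covariates outside $J$ has at least five support points. Then $\rho_n(J)\asymp n^{-1/8}$.*

*(d) If $J$ contains a binary covariate and $\Lambda_n$ is bounded, then $\rho_n(J)\ge c(\log\log n/\log n)^s$.*

For general designs, the order $\log n$ in Theorem 1 is necessary.

**Theorem 4.** *Assume C1–C4. Let $X=(1,u,u^2)^\top$, where $u$ has support $\{0,1,2,3,4\}$, and let $J=\{3\}$. Then $\kappa_J=1/4$, and*
$$
\rho_n(J)\asymp n^{-1/4}\quad\text{if }\Lambda_n\ge K_0\log n,\qquad\qquad \rho_n(J)=n^{-o(1)}\quad\text{if }\Lambda_n=o(\log n).
$$

An estimator with uniform $L^2(\mathcal I)$ error $O_p(\epsilon_n)$ yields a test with separation $O(\epsilon_n)$. Since $\kappa_J\le1/4$, the lower bound in Theorem 1 rules out a version of the root-$n$ theorem of Ma et al. (2018) that is uniform over C3. This holds for every design and every $s$.

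### 3.4 Confidence bounds

Failure to reject does not by itself show that an effect is nearly constant. For that purpose, define
$$
\hat d_J^{\,2}=\max\big\{\operatorname{tr}G_{JJ}:\ G\succeq0,\ \operatorname{tr}G\le M^2,\ \|\hat q-q_G\|_n\le Kn^{-1/2}\big\},
$$
with the value zero if the set is empty. Let $K$ be large and $\Lambda_n\ge K_0\log n$. By (B.1) in Appendix B, $G(\beta)$ is feasible with probability at least $1-\alpha$ for large $n$, uniformly over the model. Hence $\hat d_J$ is an upper confidence bound for $d_J(\beta)$. Under $H_{0,J}$, (B.1) and (3.1) give $\hat d_J=O_p(n^{-\kappa_J})$.

## 4 Examples

### 4.1 Common designs

Table 1 collects consequences of Theorems 1–3. Its first two rows show that adding a third dose level to a linear dose-response study changes a logarithmic lower bound into the rate $n^{-1/4}$.

**Table 1.** Order of $\rho_n(\mathcal S)$.

| Covariates | $\Lambda_n$ bounded | $K_0\log n\le\Lambda_n=n^{o(1)}$ |
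|---|---|---|
| any design with a binary covariate | at least $(\log\log n/\log n)^s$ | $n^{-o(1)}$ |
| $u$, with at least 3 values | $n^{-1/4}$ | $n^{-1/4}$ |
| $(u,u^2)$, with at least 5 values | $n^{-1/8}$ | $n^{-1/8}$ |
| $(u,\ldots,u^r)$, $r\ge3$, with at least $2r+1$ values | at least $n^{-1/(4r)}$ | $n^{-1/(4r)}$ |
| any design with seasonal terms $(\cos u,\sin u)$ | $n^{-o(1)}$ | $n^{-o(1)}$ |

### 4.2 The DURABLE study

In their analysis of hypoglycemia, Ma et al. (2018) apply the same constancy test to seven covariates. Glucose, insulin, body mass index and diabetes duration are continuous. Provided that each remains so given the other covariates, Theorem 3(b) gives the rate $n^{-1/4}$ for its coefficient.

Therapy, thiazolidinedione use and sulfonylurea use are binary and fall under Theorem 3(d). That result concerns worst-case power, so it does not contradict the reported rejection for sulfonylurea. It does show that a non-rejection for therapy guarantees much less than a non-rejection for a continuous covariate.

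## 5 Discussion

Detecting quantile-varying effects on latent risk can be far easier than estimating a mixing distribution, and its difficulty can be computed from the design before any events are observed. The proof of Theorem 1 uses the count distribution only through Lemma 2 and the derivative bound (B.2). Both have immediate analogues when log risk is observed with independent normal error of known, fixed variance. The same rates therefore hold in that setting, with no growth condition.

The upper bounds rely on the linear specification (2.1), so a rejection can also reflect a misspecified covariate effect. The tests used for Theorem 3 depend on $\Lambda$ and on the law of $(X,C)$, and we have not studied finite-sample calibration. Two rate questions remain open. One is the factor $n^{o(1)}$ in Theorem 1 where it has not been removed above. The other is the exponent for a general design with bounded counts, which by Theorem 4 can differ from $\kappa_J$.

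## Appendices

Throughout, $c$ and $K$ are positive constants that may change from line to line and do not depend on $n$, $\beta$ or $\lambda_0$. All $O_p$ terms are uniform over the model, $n$ is sufficiently large, and $e_j$ is the $j$th unit vector.

### Appendix A: The design exponent

**Lemma 1.** *Under C1, $\omega_J(\eta)\asymp\eta^{2\kappa_J}$ as $\eta\downarrow0$, for a rational $\kappa_J\in[0,1/4]$ that depends only on $\mathcal X$ and $J$.*

*Proof of Lemma 1.* The constraints in (3.1) are semialgebraic, so $\omega_J$ is semialgebraic by the Tarski–Seidenberg theorem. A positive semialgebraic function is asymptotic at $0+$ to a constant times a rational power (Basu et al., 2006, Chapters 2–3). We have $\omega_J\le1$. The pair $G=c\eta e_je_j^\top$, $G^0=0$, with $j\in J$, gives $\omega_J(\eta)\ge c\eta^{1/2}$. Thus the power lies in $[0,1/2]$.

Dividing a feasible pair by $K\ge1$ shows that $\omega_J(K\eta)^2\le K\omega_J(\eta)^2$. Laws with the same support give equivalent norms on $\mathcal Q$, and hence the same exponent. ∎

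*Proof of Theorem 2.* When $J=\mathcal S$, we have $G^0=ge_1e_1^\top$ for some $g\ge0$, and $q_{G^0}$ is the constant $g$.

(a) By compactness, $\kappa_{\mathcal S}=0$ if and only if $\omega_{\mathcal S}(0)>0$. After rescaling, this means that $q_G$ equals a constant $g$ on $\mathcal X$, for some $G\succeq0$ with $G_{\mathcal{SS}}\ne0$. As a nonnegative quadratic polynomial on $\mathbb R^{p-1}$, $q_G$ has the form
$$
(\tilde x-x_*)^\top G_{\mathcal{SS}}(\tilde x-x_*)+g'.
$$
We must have $g>g'$, since otherwise $\tilde X$ lies in a proper affine subspace, contrary to C1. Thus the design lies on an ellipsoidal cylinder. Conversely, the equation of such a cylinder supplies the required $G$.

(b) Suppose that the design lies on no convex quadric. By compactness and homogeneity, for every $\Sigma\succeq0$ the distance in $\mathcal Q$ from $\tilde x^\top\Sigma\tilde x$ to the affine functions is at least $c\operatorname{tr}\Sigma$. Every feasible pair in (3.1) then has $\operatorname{tr}G_{\mathcal{SS}}\le K\eta$, so $\kappa_{\mathcal S}=1/4$.

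Suppose instead that $\tilde x^\top\Sigma\tilde x=2l(x)$ on $\mathcal X$, with $l$ affine and $0\ne\Sigma\succeq0$. On $\mathcal X$,
$$
\{1-\epsilon^2l(x)\}^2+\epsilon^2\tilde x^\top\Sigma\tilde x=1+\epsilon^4l(x)^2. \tag{A.1}
$$
The left side is $q_{G_\epsilon}$, where $G_\epsilon\succeq0$, $G_\epsilon=e_1e_1^\top+O(\epsilon^2)$ and $(G_\epsilon)_{\mathcal{SS}}\succeq\epsilon^2\Sigma$. The pair $(G_\epsilon/2,e_1e_1^\top/2)$ gives $\omega_{\mathcal S}(K\epsilon^4)\ge c\epsilon$. Hence $\kappa_{\mathcal S}\le1/8$.

(c) Write $x(u)=(1,u^k,\ldots,u^r)^\top$, and let $(G,ge_1e_1^\top)$ be feasible with $\eta\le1$. Because $u$ has at least $2r+1$ support points, all coefficients of the polynomial $q_G\{x(u)\}-g$ are $O(\eta)$. Therefore
$$
\|G^{1/2}x(u)\|^2\le K\qquad\text{for all real }|u|\le\eta^{-1/(2r)}.
$$
A polynomial of fixed degree that is bounded on $[-1,1]$ has bounded coefficients. Rescaling $u$ shows that the diagonal entry of $G$ belonging to $u^j$ is at most $K\eta^{j/r}$. Thus $\omega_{\mathcal S}(\eta)^2\le K\eta^{k/r}$.

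For the converse we use a sum-of-squares identity of the type studied by Reznick (1989). Start a Markov chain on $\{0,k,k+1,\ldots,r\}$ at $k$, with $0$ and $r$ absorbing. From any other state $j$, it moves to $j^-$ or $j^+$ with equal probability, where $(k^-,k^+)=(0,2k)$ and $j^\pm=j\pm1$ for $k<j<r$. The chain is a martingale, so it is absorbed at $r$ with probability $k/r$. Let $w_j<\infty$ be the expected number of visits to the transient state $j$. Summing the expected increments of $j\mapsto u^{2j}$, and using $j^-+j^+=2j$, gives
$$
u^{2k}+\frac12\sum_{j=k}^{r-1}w_j\big(u^{j^+}-u^{j^-}\big)^2=1-\frac kr+\frac kr\,u^{2r}.
$$
Replace $u$ by $\epsilon u$. The left side is then $q_G$ for a matrix $G\succeq0$ of bounded trace with $\operatorname{tr}G_{\mathcal{SS}}\ge\epsilon^{2k}$. The right side is a constant plus $O(\epsilon^{2r})$. Hence $\omega_{\mathcal S}(K\epsilon^{2r})^2\ge c\epsilon^{2k}$, and $4\kappa_{\mathcal S}=k/r$.

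Every rational number in $(0,1/8]$ has the form $k/(4r)$ with $k\le r/2$. A single covariate with two or three values gives $0$ or $1/4$, respectively. Together with Lemma 1 and (b), this proves the final assertion. ∎

### Appendix B: Proofs of Theorems 1, 3 and 4

Put $Y=X^\top\beta(U)+\log\mu_0(t_0)$, which is uniformly bounded. Given $(X,U)$ and $\Delta=1$, the count $m=N(t_0)$ is Poisson with mean $\Lambda e^Y$. Define
$$
L_1=\psi(m+1)-\log\Lambda,\qquad L_2=L_1^2-\psi'(m+1).
$$

**Lemma 2.** *Let $m$ be Poisson with mean $\lambda=\Lambda e^y$, where $y$ lies in a fixed bounded set. Then $EL_1^4+EL_2^2\le K$. There is a constant $K_0$ such that $\Lambda\ge K_0\log n$ implies $|EL_j-y^j|\le Kn^{-1/2}$ for $j=1,2$.*

*Proof of Lemma 2.* We have $|\psi(m+1)-\log(m+1)|\le1$ and $0<\psi'(m+1)\le2$. The first claim then follows from $(\log z)^4\le K(z+z^{-1})$, $E(m+1)=\lambda+1$ and $E(m+1)^{-1}\le\lambda^{-1}$.

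For $t<0$, the beta integral and $E(1-z)^m=e^{-\lambda z}$ give
$$
E\frac{\Gamma(m+1)}{\Gamma(m+1-t)}=\frac1{\Gamma(-t)}\int_0^1e^{-\lambda z}z^{-t-1}dz=\lambda^t-\frac1{\Gamma(-t)}\int_1^\infty e^{-\lambda z}z^{-t-1}dz.
$$
The first and last expressions are entire in $t$, so they agree everywhere. Multiply them by $\Lambda^{-t}$ and differentiate $j$ times at zero. For $\lambda\ge1$, this yields $|EL_j-y^j|\le K(1+\log\Lambda)e^{-\lambda}$. Since $\lambda\ge c\Lambda$, the second claim follows. ∎

*Proof of Theorem 1, upper bound.* Let $h(x)=E(Y\mid X=x)$, which is linear in $x$. By C1–C2 and the law of large numbers, $c\|q\|_X\le\|q\|_n\le K\|q\|_X$ for all $q\in\mathcal Q$, with probability tending to one.

Let $\hat h$ be the least squares fit of $L_{1i}$ on $X_i$, so that $\hat e_i=L_{1i}-\hat h(X_i)$. Lemma 2 and Chebyshev's inequality give $\sup_{\mathcal X}|\hat h-h|=O_p(n^{-1/2})$.

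The response in Step 2 is $L_{2i}-2L_{1i}\hat h(X_i)+\hat h(X_i)^2$. Replacing $\hat h$ by $h$ changes each average in the normal equations by $O_p(n^{-1/2})$. The resulting responses are independent with bounded second moments. Their conditional mean given $X_i$ and $\Delta_i=1$ is $\operatorname{Var}(Y\mid X_i)+O(n^{-1/2})$. Therefore
$$
\|\hat q-q_{G(\beta)}\|_X=O_p(n^{-1/2}). \tag{B.1}
$$

Under $H_{0,J}$, the matrix $G(\beta)$ is feasible in Step 3. Hence $\mathcal T_n=O_p(1)$, and a large critical value gives size at most $\alpha/2$.

For general $\beta$, outside an event of probability $\alpha/2$, acceptance implies $\|q_{G(\beta)}-q_{G^0}\|_X\le Kn^{-1/2}$ for some $G^0$ that is feasible in Step 3. By (3.1), this is possible only if
$$
d_J(\beta)\le M\omega_J(Kn^{-1/2}/M^2)=O(n^{-\kappa_J}).
$$
This proves the upper bound. ∎

We now prepare for the lower bounds. Fix an admissible $\lambda_0$. Given $X$ and $N^*(\nu^*)$, the law of the event times and of $C$ does not depend on $\beta$. It therefore suffices to compare the laws of $\{X_i,N_i^*(\nu^*)\}_{i=1}^n$. If their total variation distance under $\beta$ and under a null curve $\beta^0$ is less than $1-\alpha$, then $\rho_n(J)\ge d_J(\beta)$.

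For a random variable $Y'$, let $\mathsf P[Y']$ be the law of a count that is conditionally Poisson with mean $\Lambda e^{Y'}$. For $g:\mathbb N_0\to[0,1]$, let $\phi_g(y)=Eg\{\operatorname{Poisson}(\Lambda e^y)\}$. Then
$$
\operatorname{TV}(\mathsf P[Y'],\mathsf P[Y''])=\sup_g|E\phi_g(Y')-E\phi_g(Y'')|.
$$
The $j$th derivative of $\lambda\mapsto Eg\{\operatorname{Poisson}(\lambda)\}$ is the expected $j$th forward difference of $g$, so it is bounded by $2^j$. This has two consequences. First, on bounded sets,
$$
|\phi_g^{(j)}(y)|\le K_j\Lambda^j. \tag{B.2}
$$
Second, suppose that $Y'$ and $Y''$ lie in a fixed bounded set and that $e^{Y'}$ and $e^{Y''}$ have the same first $L$ moments. Taylor's theorem in $\lambda$ gives the familiar moment-matching bound (cf. Wu and Yang, 2016)
$$
\operatorname{TV}(\mathsf P[Y'],\mathsf P[Y''])\le\frac{2(K\Lambda)^{L+1}}{(L+1)!}\le2\Big(\frac{eK\Lambda}{L+1}\Big)^{L+1}. \tag{B.3}
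$$

For an integer $k\ge2$, let $(Z,Z')\in\mathbb R\times\mathbb R^p$ have the spherically symmetric density proportional to $(1-z^2-\|z'\|^2)_+^k$. Then $Z$ has density $f(z)\propto(1-z^2)_+^{k+p/2}$, with distribution function $F$. Moreover, $Z'=R(Z)\Theta$, where $R(z)=(1-z^2)^{1/2}$ and $\Theta$ is independent of $Z$ with density proportional to $(1-\|\theta\|^2)_+^k$. Let $\vartheta$ be an independent uniform variable on $[0,1]$.

**Lemma 3.** *Let $\Psi(z,\theta)$ be $1$-periodic in $\theta$. Suppose that, for $0\le j\le k$, $\partial_z^j\Psi$ is continuous on $(-1,1)\times\mathbb R$ and $|\partial_z^j\Psi|\le A(1-z^2)^{-j}$. Then, for $W\ge1$,*
$$
|E\Psi(Z,WZ)-E\Psi(Z,\vartheta)|\le KAW^{-k}.
$$

*Proof of Lemma 3.* Let $\Psi_l(z)$ be the Fourier coefficients in $\theta$. For $j\le k$, we have $|(f\Psi_l)^{(j)}|\le KA(1-z^2)^{k+p/2-j}$. We may therefore integrate by parts $k$ times without boundary terms, obtaining
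$$
\Big|\int f(z)\Psi_l(z)e^{2\pi\mathrm ilWz}dz\Big|\le KA(|l|W)^{-k},\qquad l\ne0.
$$
Now sum over $l\ne0$. The interchange of sum and integral is justified by bounded convergence of the Fejér means. ∎

The next lemma is a form of the loop construction used in convex integration (Gromov, 1986).

**Lemma 4.** *There is an infinitely differentiable, $1$-periodic map $\zeta:\mathbb R\to\mathbb R^p$ such that $\zeta(\vartheta)$ and $\Theta$ have the same mixed moments of degree at most $k$.*

*Proof of Lemma 4.* Let $\mathsf m(y)$ list the monomials of degrees $1,\ldots,k$ in $y\in\mathbb R^p$. The point $E\mathsf m(\Theta)$ is interior to the convex hull of $\mathsf m(\mathbb R^p)$. Otherwise, separation would give a nonconstant, nonnegative polynomial with mean zero under $\Theta$, which is impossible because $\Theta$ has a density. The point is therefore interior to the convex hull of finitely many vectors $\mathsf m(y_i)$.

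Let $\chi:[0,1]\to[0,1]$ be smooth, zero near the endpoints, and equal to one outside a set of small measure. The vectors $\int_0^1\mathsf m\{y_i\chi(\theta)\}d\theta$ are close to $\mathsf m(y_i)$, so $E\mathsf m(\Theta)$ is still a convex combination of them. Traverse the loops $y_i\chi$ in succession, with durations equal to the weights of this combination. The resulting loop is $\zeta$. ∎

**Lemma 5.** *Assume C1–C4 and fix $\delta\in(0,1)$. There is a constant $c_\delta>0$ such that the following holds for all large $n$. If $(G,G^0)$ is feasible in (3.1) with $\eta=c_\delta n^{-1/2}$, and both $\operatorname{tr}G_{\mathcal{SS}}$ and $\operatorname{tr}G^0_{\mathcal{SS}}$ are at most $n^{-2\delta}$, then*
$$
\rho_n(J)\ge c_\delta(\operatorname{tr}G_{JJ})^{1/2}.
$$

*Proof of Lemma 5.* Take $W=n^{\delta/(2s)}$ and $k=\lceil6s/\delta\rceil$. By C4,
$$
n^{-\delta}W^s\to0,\qquad(\Lambda/W)^k=o(n^{-2}). \tag{B.4}
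$$

First, we construct a coefficient curve from $G$. Put
$$
\tilde G=e_1e_1^\top+G,\qquad v=\tilde Ge_1/\tilde G_{11}^{1/2},\qquad D=(\tilde G-vv^\top)^{1/2}.
$$
The matrix under the square root is positive semidefinite, with zero first row and column. We have $1\le v_1\le\sqrt2$ and $\|v_{\mathcal S}\|^2+\operatorname{tr}D^2=\operatorname{tr}G_{\mathcal{SS}}\le n^{-2\delta}$. Let $R_W(z)=\min\{R(z),W(1-z^2)\}$, which is $2W$-Lipschitz. For a small constant $\sigma>0$, define
$$
\beta(\tau)=\sigma\{vz+R_W(z)D\zeta(Wz)\},\qquad z=F^{-1}(\tau).
$$
For $x\in\mathcal X$, the function $x^\top\beta$ is Lipschitz in $z$, with derivative at least $\sigma(1-Kn^{-\delta}W)>0$ almost everywhere. On the compact set $F^{-1}(\mathcal I)$, we have $R_W=R$ for large $n$, and the first $s$ derivatives of the oscillating term tend to zero by (B.4). Thus C3 holds for a sufficiently small fixed $\sigma$.

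Construct $\beta^0$ from $G^0$ in the same way, with the same $\sigma$. The rows of the matrix $(v,D)$ indexed by $J$ have total squared norm $\operatorname{tr}G_{JJ}$. The corresponding identity for $G^0$ shows that $\beta^0_J=0$, so $\beta^0$ satisfies $H_{0,J}$.

Second, we bound $d_J(\beta)$ from below. Let $\tau$ be uniform on $\mathcal I$ and $z=F^{-1}(\tau)$. By the Riemann–Lebesgue lemma and Lemma 4, the covariance matrix of $(z,R(z)\zeta(Wz))$ converges to that of $(z,R(z)\Theta)$, with $\Theta$ independent of $z$. This limit is positive definite. Hence
$$
d_J(\beta)^2\ge c\operatorname{tr}G_{JJ}.
$$

Third, we approximate the law of the count given $X=x$. In $E\phi_g\{x^\top\beta(U)\}$, make the following three replacements.

1. Replace $R_W$ by $R$. The error is at most $\Pr(1-Z^2<W^{-2})\le KW^{-k}$.
2. Replace $\zeta(WZ)$ by $\zeta(\vartheta)$. By (B.2) and $|R^{(j)}(z)|\le K(1-z^2)^{-j}$, Lemma 3 applies with $A=K\Lambda^k$. The error is at most $K(\Lambda/W)^k$.
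3. Replace $\zeta(\vartheta)$ by $\Theta$. Conditionally on $Z$, expand $\phi_g$ around $\sigma x^\top vZ$. The terms of degree below $k$ have equal expectations by Lemma 4. The remainders are at most $K(\Lambda n^{-\delta})^k\le K(\Lambda/W)^k$.

The resulting log risk is $\sigma x^\top(vZ+DZ')$. By spherical symmetry, it has the law of $\sigma(x^\top\tilde Gx)^{1/2}Z$. Therefore (B.4) gives
$$
\sup_{x\in\mathcal X}\operatorname{TV}\Big(\mathsf P[x^\top\beta(U)],\ \mathsf P\big[\sigma\{1+q_G(x)\}^{1/2}Z\big]\Big)\le n^{-2}. \tag{B.5}
$$
The same bound holds for $\beta^0$ and $G^0$.

Finally, $f^{1/2}$ is Lipschitz with compact support. The Hellinger distance between the laws of $aZ$ and $a'Z$ is thus at most $K|a-a'|$, for $a,a'$ in a bounded subset of $[1,\infty)$. Hellinger distance does not increase on passing to the counts, and its square is subadditive over independent observations. Together with (B.5), this bounds the total variation distance between the two samples by
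$$
Kn^{1/2}\|q_G-q_{G^0}\|_X+2/n.
$$
This is less than $1-\alpha$ when $c_\delta$ is small, which proves the lemma. ∎

*Proof of Theorem 1, lower bounds.* Fix $\delta\in(0,1)$. Take a maximizing pair in (3.1) at $\eta=c_\delta n^{-1/2}$, and multiply both matrices by $n^{-2\delta}$. Lemmas 1 and 5 give $\rho_n(J)\ge cn^{-\kappa_J-\delta}$. Since $\delta$ is arbitrary, the first lower bound follows.

If $J=\mathcal S$ and $\kappa_{\mathcal S}>0$, take $\delta=\kappa_{\mathcal S}/2$. The maximizing pair already has $G^0_{\mathcal{SS}}=0$ and $\operatorname{tr}G_{\mathcal{SS}}\le Kn^{-2\kappa_{\mathcal S}}\le n^{-2\delta}$. No rescaling is needed, and Lemma 5 gives $\rho_n(\mathcal S)\ge cn^{-\kappa_{\mathcal S}}$. ∎

*Proof of Theorem 3.* We begin with the lower bounds in (a)–(c). Apply Lemma 5 with $\delta=1/4$, $G=cn^{-1/2}e_je_j^\top$ and $G^0=0$, where $j\in J$. For every design and every $J$, this gives
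$$
\rho_n(J)\ge cn^{-1/4}. \tag{B.6}
$$
If the design lies on a convex quadric, apply Lemma 5 with $\delta=1/8$ to the pair following (A.1), taking $\epsilon=cn^{-1/8}$. This gives $\rho_n(\mathcal S)\ge cn^{-1/8}$. In case (c), the choices $\tilde x^\top\Sigma\tilde x=u^2$ and $l(x)=u^2/2$ give $\rho_n(J)\ge cn^{-1/8}$ in the same way.

For the upper bounds, let $\phi(y)=\sum_la_le^{ly}$ be a fixed polynomial in $e^y$. Such functions are dense in $C^4$ on any compact interval. Let $w$ be bounded with $E\{w(X)\mid X_{-J}\}=0$, where $X_{-J}$ contains the coordinates outside $J$. For $\|b\|\le M$, define
$$
\hat V(b)=\frac1n\sum_{i=1}^n\frac{\Delta_iw(X_i)}{\pi(X_i)}\sum_la_l\frac{(m_i)_l}{\Lambda^l}\,e^{-lX_{i,J}^\top b},
$$
where $(m)_l$ is the falling factorial. Its mean is $V(b)=E\{w(X)\phi(Y-X_J^\top b)\}$.

The variables $(m_i)_l/\Lambda^l$ have bounded second moments. Expanding the exponentials in powers of $b$ and bounding the standard deviation of each coefficient gives $E\sup_b|\hat V(b)-V(b)|\le Kn^{-1/2}$. Under $H_{0,J}$, $V$ vanishes at the true constant slope. We shall choose $w$ and $\phi$ so that, for all $\beta$ and $b$,
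$$
V(b)\ge c\int_0^1\|\beta_J(\tau)-b\|^rd\tau\ge c\,d_J(\beta)^r, \tag{B.7}
$$
with $r=2$ in (a) and (b), and $r=4$ in (c). Rejecting when $\inf_b\hat V(b)>Kn^{-1/2}$ then gives $\rho_n(J)=O(n^{-1/(2r)})$, as required. To verify (B.7), condition on $U=\tau$ and write $h=\beta_J(\tau)-b$.

For (a), let $\mathcal L$ be the space of symmetric $\Sigma$ for which $\tilde x^\top\Sigma\tilde x$ is affine on $\mathcal X$. It meets the positive semidefinite cone only at zero. By separation, $\mathcal L^\perp$ contains a positive definite matrix. The space
$$
\big\{E[w(X)\tilde X\tilde X^\top]:\ w\in\mathcal Q,\ E[w(X)X]=0\big\}
$$
has orthogonal complement $\mathcal L$, and so equals $\mathcal L^\perp$. We can thus choose $w$ with $E\{w(X)X\}=0$ and $E\{w(X)(\tilde X^\top h)^2\}\ge\|h\|^2$ for all $h$. Choose $\phi$ with $|\phi''-2|\le\epsilon$ on the relevant bounded interval. For $a$ in the range of the intercept of $Y$, Taylor's theorem gives
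$$
E\{w(X)\phi(a+\tilde X^\top h)\}\ge(1-K\epsilon)\|h\|^2.
$$
This proves (B.7) when $\epsilon$ is small.

For (b) and (c), let $u$ denote the scalar covariate in question. When its conditional law given $X_{-J}$ has at least $r+1$ support points, let $w$ be the monic orthogonal polynomial of degree $r$ for that law. Otherwise set $w=0$. The coefficients of this polynomial are rational functions of conditional moments, and its zeros are distinct and lie in the convex hull of the support. Hence $w$ is measurable and bounded, and $Ew^2>0$. Interpolating a smooth function $g$ at these zeros and using orthogonality gives
$$
E\{wg(u)\mid X_{-J}\}\ge\frac{\min g^{(r)}}{r!}\,E(w^2\mid X_{-J}), \tag{B.8}
$$
where the minimum is over the convex hull of the support of $u$.

In (b), take $\phi(y)=e^y$. Given $X_{-J}$ and $\tau$, the relevant function is $g(u)=e^{a+hu}$ with $a$ bounded. Since $g''\ge ch^2$, (B.7) follows from (B.8).

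In (c), the relevant function is $g(u)=\phi\{y(u)\}$, where $y(u)=a+h_1u+h_2u^2$. Then
$$
g^{(4)}=\phi^{(4)}(y)\,y'^4+6\phi^{(3)}(y)\,y'^2y''+3\phi''(y)\,y''^2.
$$
For $\phi(y)=y^4+Ay^2$, this equals $24y'^4+144y\,y'^2y''+(36y^2+6A)y''^2$. If $A$ is large, it is at least $2(y'^4+y''^2)$ on the relevant range of $y$. A sufficiently close $C^4$ approximation of this $\phi$ by a polynomial in $e^y$ gives $g^{(4)}\ge y'^4+y''^2$. Since $h_2=y''/2$ and $h_1=y'-uy''$, and since $h$ and $u$ are bounded, we obtain $g^{(4)}\ge c\|h\|^4$. Now (B.8) proves (B.7).

It remains to prove (d). Let $X_j$, $j\in J$, take the values $x_0$ and $x_1$, and put $L=\lceil3\log n/\log\log n\rceil$. Divide $\mathcal I$ into $2L$ equal intervals. On the $i$th interval, place a horizontally rescaled copy $\chi_i$ of a fixed nonzero smooth function that has compact support in $(0,1)$ and integral zero. For $\theta\in[-1,1]^{2L}$ and a small constant $\epsilon$, define
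$$
F_1(y)=y+h(y),\qquad h=\epsilon L^{-s}\sum_{i=1}^{2L}\theta_i\chi_i.
$$
This is a distribution function on $[0,1]$, with $F_1'\ge1/2$ and with $s$ uniformly bounded derivatives. For small $\sigma$, condition C3 holds for $\beta^0(\tau)=\sigma\tau e_1$ and for the curve defined by
$$
x^\top\beta(\tau)=\sigma\tau+\sigma\,\frac{x_j-x_0}{x_1-x_0}\{F_1^{-1}(\tau)-\tau\}.
$$
The equations $\int e^{l\sigma y}h'(y)dy=0$, $l=1,\ldots,L$, impose $L$ homogeneous linear constraints on $\theta$. Take an extreme point of the resulting section of the cube. At least $L$ of its coordinates equal $\pm1$.

A change of variables gives $\int_{\mathcal I}\{F_1^{-1}(\tau)-\tau\}^id\tau=\int(-h)^i$ for $i=1,2$. This is zero for $i=1$ and at least $cL^{-2s}$ for $i=2$, so $d_J(\beta)\ge cL^{-s}$. At every $x$, the two risks have the same first $L$ moments. By (B.3), the count laws are within $n^{-2}$ in total variation. This proves (d). ∎

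*Proof of Theorem 4.* If $G^0_{33}=0$, then $G_{33}$ is the coefficient of $u^4$ in $q_G-q_{G^0}$. Five support points determine a quartic, so $G_{33}\le K\eta$ in (3.1), and $\kappa_J=1/4$. The first rate follows from Theorem 1 and (B.6).

Now let $\Lambda=o(\log n)$ and fix $\delta\in(0,1)$. Take $W$, $k$ and $Z$ as in the proof of Lemma 5. Put $t=n^{-\delta}$ and $\xi(\theta)=\cos(2\pi\theta)$. Choose $\sigma>0$ so that $\sigma F^{-1}e_1$ satisfies C3 with $M/2$ in place of $M$. With $z=F^{-1}(\tau)$, define
$$
x^\top\beta(\tau)=\sigma\{z+tu\,\xi(Wz)+t^5u^2z\}.
$$
This curve satisfies C3 by (B.4), and $d_J(\beta)\ge ct^5$. We shall imitate it under $H_{0,J}$ by changing the speed of the oscillation.

Let $L=\lfloor\delta'\log n\rfloor$, with $\delta'>0$ chosen below. For $1\le l\le L$ and $u=0,\ldots,4$, set
$$
A_{lu}=E\big[e^{l\sigma\{Z+tu\xi(\vartheta)\}}\big(e^{l\sigma t^5u^2Z}-1\big)\big].
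$$
Then $A_{l0}=0$ and $|A_{lu}|\le t^5K^L$.

We need two dual bases. First, there are polynomials $P_l$ of degree at most $L$, with coefficients bounded by $K^L$, such that
$$
E\{P_l(e^{\sigma Z})e^{l'\sigma Z}\}=I(l=l'),\qquad0\le l,l'\le L.
$$
Indeed, the density of $e^{\sigma Z}$ is bounded below on some interval. The orthonormal Legendre polynomials of that interval, up to degree $L$, have coefficients bounded by $K^L$. The Gram matrix of the monomials therefore has smallest eigenvalue at least $K^{-L}$, and its inverse supplies the $P_l$.

Second, for each $1\le l\le L$ there are functions $h_{lu}(\theta)$ such that
$$
E\{h_{lu}(\vartheta)e^{l\sigma tu'\xi(\vartheta)}\}=I(u=u'),\qquad0\le u,u'\le4.
$$
They can be taken to be polynomials of degree at most four in $\xi(\theta)$, with coefficients bounded by $Kt^{-4}$. To see this, put $\epsilon=l\sigma t$, which tends to zero uniformly in $l\le L$. The functions $\{(e^{\epsilon\xi}-1)/\epsilon\}^j$, $0\le j\le4$, are linear combinations of the $e^{\epsilon u'\xi}$ with coefficients $O(\epsilon^{-4})$. Their inner products with $1,\xi,\ldots,\xi^4$ converge to the nonsingular moment matrix of $\xi(\vartheta)$. Hence the matrix $(E\{\xi^ie^{\epsilon u'\xi}\})_{i,u'}$ has an inverse of order $\epsilon^{-4}$, as required.

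Define
$$
g(z,\theta)=\sum_{l=1}^L\sum_{u=1}^4A_{lu}P_l(e^{\sigma z})h_{lu}(\theta).
$$
This function is periodic in $\theta$, and the case $u'=0$ above shows that it has mean zero in $\theta$. Its partial derivatives of orders $0,\ldots,k$ are bounded by $tK^L$, where $K$ does not depend on $\delta'$. Choose $\delta'$ so that $K^L\le t^{-1/2}$. By construction,
$$
E\big[e^{l\sigma\{Z+tu\xi(\vartheta)\}}\{1+g(Z,\vartheta)\}\big]=E\,e^{l\sigma\{Z+tu\xi(\vartheta)+t^5u^2Z\}} \tag{B.9}
$$
for $1\le l\le L$ and $u=0,\ldots,4$.

Let $B_z(\theta)=\theta+\int_0^\theta g(z,\theta')d\theta'$. For large $n$, this is an increasing diffeomorphism with $B_z(\theta+1)=B_z(\theta)+1$. The variable $B_z^{-1}(\vartheta)$ has density $1+g(z,\cdot)$ on $[0,1]$. The function $\xi\{B_z^{-1}(\theta)\}$ is periodic in $\theta$ and has uniformly bounded partial derivatives up to order $k\ge s$. By (B.4), the curve defined by
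$$
x^\top\beta^0(\tau)=\sigma\big[z+tu\,\xi\{B_z^{-1}(Wz)\}\big],\qquad z=F^{-1}(\tau),
$$
satisfies C3. It also satisfies $H_{0,J}$.

By Lemma 3, (B.2) and (B.4), replacing $WZ$ by $\vartheta$ in either curve changes each count law by at most $n^{-2}$ in total variation. After this replacement, (B.9) says that the two risks have the same first $L$ moments at every $u$. Since $\Lambda/L\to0$ and $L\asymp\log n$, (B.3) bounds the remaining distance by $n^{-2}$.

The two samples are therefore within $3/n$ in total variation, and $\rho_n(J)\ge cn^{-5\delta}$. Since $\delta$ is arbitrary and $\rho_n(J)\le M$, we conclude that $\rho_n(J)=n^{-o(1)}$. ∎
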